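# A Short Proof of Weak Convergence of an Iterative Algorithm for Consistent Split Equality and Multiple-Sets Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-sets split equality problem (MSSEP) asks for $x\in\bigcap_{i=1}^N C_i$ and $y\in\bigcap_{j=1}^M Q_j$ with $Ax=By$. Here the $C_i$ and $Q_j$ are closed convex sets in real Hilbert spaces, and $A,B$ are bounded linear operators. The case $N=M=1$ is the split equality problem (SEP). Shi, Chen, and Wu proved that a gradient method with cyclic relaxed projections converges weakly to a solution, provided that a solution exists, the step size lies in the usual range, and the relaxation coefficients stay in a compact subinterval of $(0,1)$. We prove their theorem in full without weak compactness, the demiclosedness principle, Opial's lemma, or any subsequence. The limit is obtained by minimizing a function, and weak convergence follows from one chain of inequalities for a weighted version of that function.

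## 1. Introduction and Preliminaries

### 1.1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces. Take nonempty closed convex sets $C_1,\dots,C_N\subseteq H_1$ and $Q_1,\dots,Q_M\subseteq H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. The MSSEP is the problem of finding

$$x\in\bigcap_{i=1}^N C_i,\qquad y\in\bigcap_{j=1}^M Q_j\qquad\text{with}\qquad Ax=By. \tag{1}$$

It is *consistent* if it has a solution. The choice $B=I$ gives the split feasibility problem of Censor and Elfving [1] and its multiple-sets version [2]. The choice $N=M=1$ gives the SEP of Moudafi [3].

Shi, Chen, and Wu [4, Theorems 7 and 11] proved weak convergence of the algorithms recalled in Sections 2 and 3, for consistent problems and under the parameter conditions recalled in Section 1.2. Their computations can be shortened by standard estimates for projection methods; see [5–7]. The shortest argument of this kind known to us still ends, as theirs does, with three further results:

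- weak sequential compactness, to produce cluster points;
- demiclosedness, or weak closedness of convex sets, to show that the cluster points are solutions;
- Opial's lemma [8, 9], to show that they coincide.

The formalization [10] of the related Krasnosel'skiĭ–Mann theorem sets out these dependencies in detail.

The purpose of this paper is to dispense with all three. They are replaced by the two-paragraph proof of Lemma 1, which rests only on completeness and the parallelogram law. The statement of that lemma is classical, since it follows from the three results above, and the estimates in Sections 2 and 3 are standard. The simplification is that those results no longer have to be either proved or quoted. Beyond elementary Hilbert space algebra, we use only the existence of metric projections and their characterization (2).

The closest earlier idea is Edelstein's asymptotic center [11], the minimizer of $v\mapsto\limsup_n\|w_n-v\|^2$. The first paragraph of our proof of Lemma 1 is the usual argument that this center is a fixed point, with additive weights inserted. The connection between centers and weak limits is also known; see [12] and [13, Section 3]. In the method of $\Delta$-convergence [14, 15], one shows that all subsequences have the same center, and a separate argument then converts this property into weak convergence. We instead choose weights that depend affinely on $w_n$, which gives weak convergence directly through (4). We have not found this step in the literature.

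### 1.2. Preliminaries

An operator $R$ on a real Hilbert space $H$ is *nonexpansive* if it is $1$-Lipschitz, and $\operatorname{Fix}(R)$ denotes its fixed point set. For a nonempty closed convex set $K\subseteq H$, the metric projection $P_K$ satisfies

$$\langle v-P_Kv,\;z-P_Kv\rangle\le0\qquad(v\in H,\ z\in K). \tag{2}$$

Adding two instances of (2) and applying the Cauchy–Schwarz inequality shows that $P_K$ is nonexpansive. Also, $\operatorname{Fix}(P_K)=K$, and the distance from $v$ to $K$ is $d(v,K)=\|v-P_Kv\|$.

**Lemma 1.** *Let $\mathcal R$ be a family of nonexpansive operators on $H$ whose set $F$ of common fixed points is nonempty. Let $\{w_n\}$ be a sequence in $H$ such that*

*(i) $\|w_n-Rw_n\|\to0$ for every $R\in\mathcal R$;*

*(ii) $\lim_n\|w_n-z\|$ exists in $\mathbb R$ for every $z\in F$.*

*Then $\{w_n\}$ converges weakly to a point of $F$.*

*Proof.* By (ii), $\{w_n\}$ is bounded. For a bounded real sequence $c=\{c_n\}$, put

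$$\Phi_c(v)=\limsup_{n\to\infty}\big(\|w_n-v\|^2+c_n\big),\qquad v\in H.$$

This function is finite, bounded below, and Lipschitz on bounded sets. The parallelogram law gives

$$\tfrac12\|v-v'\|^2\le\Phi_c(v)+\Phi_c(v')-2\Phi_c\big(\tfrac{v+v'}2\big)\le\Phi_c(v)+\Phi_c(v')-2\inf\Phi_c. \tag{3}$$

Hence minimizing sequences are Cauchy, and $\Phi_c$ has exactly one minimizer. For $R\in\mathcal R$ we have $\|w_n-Rv\|\le\|w_n-Rw_n\|+\|w_n-v\|$, so $\Phi_c(Rv)\le\Phi_c(v)$ by (i). By uniqueness, $R$ fixes the minimizer. Thus the minimizer lies in $F$, whatever the weights $c_n$ are.

Let $p\in F$ minimize $\Phi_0$, the function with zero weights. Given $h\in H$, take $c_n=2\langle w_n-p,h\rangle$, and let $q\in F$ minimize $\Phi_c$. Then

$$\Phi_0(p)+\limsup_n c_n\;\le\;\Phi_0(q)+\limsup_n c_n\;=\;\Phi_c(q)\;\le\;\Phi_c(p+h)\;=\;\Phi_0(p)+\|h\|^2. \tag{4}$$

The first equality holds because $\|w_n-q\|$ converges, by (ii). The second holds because $\|w_n-p-h\|^2+c_n=\|w_n-p\|^2+\|h\|^2$. Therefore

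$$2\limsup_n\langle w_n-p,h\rangle\le\|h\|^2\qquad\text{for every }h\in H.$$

Replace $h$ by $\pm th$ with $t>0$, divide by $t$, and let $t\to0$. This gives $\langle w_n-p,h\rangle\to0$ for every $h\in H$. $\square$

From now on, $H=H_1\times H_2$, and $G:H\to H_3$ is defined by $G(x,y)=Ax-By$. The step size $\gamma$ and the coefficients $\alpha_n\in(0,2)$ are assumed to satisfy

$$\gamma>0,\qquad\gamma\|G\|^2<2,\qquad0<\liminf_n\alpha_n\le\limsup_n\alpha_n<2. \tag{5}$$

The conditions in [4] are $0<\gamma<2/\rho(G^*G)$, $\alpha_n\in(0,1)$, and $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1$. They imply (5), because the spectral radius $\rho(G^*G)$ equals $\|G\|^2$.

Put $T=I-\gamma G^*G$ and $\kappa=\gamma(2-\gamma\|G\|^2)>0$. For every $v\in H$,

$$\|Tv\|^2=\|v\|^2-2\gamma\|Gv\|^2+\gamma^2\|G^*Gv\|^2\le\|v\|^2-\kappa\|Gv\|^2. \tag{6}$$

In particular, the linear operator $T$ is nonexpansive, and $\operatorname{Fix}(T)=\ker G$.

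## 2. Iterative Algorithm for SEP

This section treats the case $N=M=1$. With $S=C_1\times Q_1$, the solution set is $\Gamma=S\cap\ker G$.

**Algorithm 2** ([4, Algorithm 5]). Starting from any $w_0=(x_0,y_0)\in H$, set

$$w_{n+1}=(1-\alpha_n)Tw_n+\alpha_nP_STw_n. \tag{7}$$

In the next lemma the set may vary with $n$, so that the same computation serves for the MSSEP.

**Lemma 3.** *Assume (5). Let $K_0,K_1,\dots$ be closed convex subsets of $H$, all containing a point $z\in\ker G$, and let*

$$w_{n+1}=(1-\alpha_n)Tw_n+\alpha_nP_{K_n}Tw_n.$$

*Then $\|w_n-z\|$ is nonincreasing, and*

$$\|w_n-Tw_n\|\to0,\qquad\|w_{n+1}-w_n\|\to0,\qquad d(w_n,K_n)\to0. \tag{8}$$

*Proof.* Write $u_n=Tw_n$ and $e_n=u_n-P_{K_n}u_n$, so that $w_{n+1}=u_n-\alpha_ne_n$. By (2), $\langle e_n,u_n-z\rangle\ge\|e_n\|^2$. Expanding the square and then applying (6) to $u_n-z=T(w_n-z)$, we get

$$\begin{aligned}
\|w_{n+1}-z\|^2&\le\|u_n-z\|^2-\alpha_n(2-\alpha_n)\|e_n\|^2\\
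&\le\|w_n-z\|^2-\kappa\|Gw_n\|^2-\alpha_n(2-\alpha_n)\|e_n\|^2.
\end{aligned} \tag{9}$$

So $\|w_n-z\|$ is nonincreasing and converges. By (5) and (9), $Gw_n\to0$ and $e_n\to0$. Hence $w_n-u_n=\gamma G^*Gw_n\to0$. The other two quantities in (8) are each at most $\|w_n-u_n\|+2\|e_n\|$. $\square$

**Theorem 4.** *If $\Gamma\ne\emptyset$ and (5) holds, then the sequence of Algorithm 2 converges weakly to a solution of the SEP.*

*Proof.* The family $\mathcal R=\{T,P_S\}$ has common fixed point set $\Gamma$. Lemma 3, applied with $K_n=S$ and each $z\in\Gamma$, gives both hypotheses of Lemma 1. $\square$

## 3. Iterative Algorithm for MSSEP

We now turn to the general problem (1). Appending copies of $H_1$ or $H_2$ to the shorter list of sets, we may take $N=M$. With $S_j=C_j\times Q_j$, the solution set is

$$\overline\Gamma=S_1\cap\dots\cap S_N\cap\ker G.$$

**Algorithm 5** ([4, Algorithm 8]). Let $i(n)$ run cyclically through $1,\dots,N$, for instance $i(n)=(n\bmod N)+1$. Starting from any $w_0=(x_0,y_0)\in H$, set

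$$w_{n+1}=(1-\alpha_n)Tw_n+\alpha_nP_{S_{i(n)}}Tw_n. \tag{10}$$

**Theorem 6.** *If $\overline\Gamma\ne\emptyset$ and (5) holds, then the sequence of Algorithm 5 converges weakly to a solution of the MSSEP (1).*

*Proof.* The family $\mathcal R=\{T,P_{S_1},\dots,P_{S_N}\}$ has common fixed point set $\overline\Gamma$. Apply Lemma 3 with $K_n=S_{i(n)}$. It shows that $\|w_n-z\|$ converges for each $z\in\overline\Gamma$, and that $\|w_n-Tw_n\|\to0$.

Fix $j\in\{1,\dots,N\}$. For each $n$, choose $m=m(n)$ with $n\le m<n+N$ and $i(m)=j$. By (8),

$$\|w_n-P_{S_j}w_n\|=d(w_n,S_j)\le\sum_{k=n}^{m-1}\|w_{k+1}-w_k\|+d(w_m,S_{i(m)})\longrightarrow0, \tag{11}$$

since the sum has fewer than $N$ terms. Both hypotheses of Lemma 1 hold, so $\{w_n\}$ converges weakly to a point of $\overline\Gamma$. $\square$

**Remark 7.** Theorems 4 and 6 contain Theorems 7 and 11 of [4], respectively. The proof of Lemma 1 also identifies the limit as the asymptotic center of the iterates. The wider range of $\alpha_n$ in (5) is customary for relaxed projections [5], and we claim no novelty for it.
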